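\documentclass[leqno,12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}
\allowdisplaybreaks

\title{Stadium norms and second-order cones:\\
exact earthwork at polynomial size in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The exact earthwork between two piecewise linear road profiles is a sum of
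stadium norms. On triangulated surfaces, and on simplicial meshes in general,
the same role is played by the $L^1$ norm of an affine function on a simplex
with $n$ vertices. We prove that this norm has an exact second-order cone
representation of size polynomial in $n$. The proof turns a recursion for sums
of exponential random variables into inequalities in two real variables, which
can be discretized without error. We deduce exact representations for $L^p$
norms on simplicial meshes ($p$ an integer), for centroid bodies of polytopes,
and for the conditional value-at-risk under Dirichlet distributions with
integer parameters.
\end{abstract}

\section{Introduction}

\subsection{The exact earthwork problem}

In the road design model of Bauschke, Koch and Phan \cite{BKP}, the earthwork
between two stations is the area between two line segments. They showed that
this area is a norm of the two height differences, named it the \emph{stadium
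norm}, and computed its proximity operator. In their experiments the exact cost
gave cheaper roads, on average, than two polyhedral upper estimates.

When a surface is designed instead of a profile \cite{KP}, segments become
triangles. In general, let $\Sigma_n$ be the standard simplex in $\RR^n$, let
$d\lambda$ be its uniform probability measure, and set
\begin{equation}\label{e:fn}
\boxed{\quad f_n(x)=n\int_{\Sigma_n}|\scal{x}{\lambda}|\,d\lambda .\quad}
\end{equation}
Then $f_2$ is the norm of \cite{BKP}, and $f_3$ is proportional to the volume
between two triangles. The $L^1$ norm of a piecewise affine function on a
simplicial mesh is a weighted sum of terms \eqref{e:fn}. We call $f_n$ the
\emph{stadium norm on $\RR^n$}.

A polyhedral estimate of the cost can be written into a linear program. We ask
whether the exact cost can be written into a conic program, and how large that
program has to be. If $x_1>0\geq x_2,\ldots,x_n$, then
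\[
f_n(x)=\frac{2x_1^n}{\prod_{i>1}(x_1-x_i)}-\sum_i x_i,
\]
and one geometric mean constraint suffices. Up to symmetry, this is the only
nonlinear case when $n\leq3$. For $n=4$ and positive $a,b,c,d$, however,
\[
f_4(a,b,-c,-d)=\frac{2}{a-b}\Big(\frac{a^4}{(a+c)(a+d)}-\frac{b^4}{(b+c)(b+d)}\Big)
-(a+b-c-d),
\]
a formula in which even convexity is hidden. For general $n$ the norm is
piecewise rational, with denominators of degree up to $n^2/4$.

\subsection{Objective and outline of this paper}

A set has a \emph{lift of size $r$} if it is a projection of the solution set of
finitely many linear equations and $r$ linear matrix inequalities of order two.
Each such inequality is a three-dimensional second-order cone constraint.
A lift of a function is a lift of its epigraph. Our main result is the following.

\begin{theorem}[exact lifts of polynomial size]\label{t:main}
There is an absolute constant $C$ such that, for every $n\geq2$, the stadium
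norm $f_n$ has a lift of size at most $n^C$.
\end{theorem}

Convex semialgebraic sets need not be semidefinite representable \cite{Sch18},
and semidefinite representable sets need not have a lift in our sense
\cite{Fawzi}. The closest positive results are due to Scheiderer. He proved that
lifts exist for closed convex semialgebraic sets in the plane \cite{Sch21}, and,
sharpening a theorem of Helton and Nie \cite{HN}, for compact ones whose
boundary is Nash-smooth and positively curved \cite{Sch25}. These theorems do
not bound the size. They also do not cover the unit ball of $f_n$ for $n\geq3$,
which has flat pieces and is only finitely smooth. We know of no earlier exact
conic representation of $f_n$, of any size, for $n\geq4$. Rational formulas for
integrals over cut polytopes are studied in \cite{BDM}, and sampling gives
$\varepsilon$-approximations of $f_n$ with $O(\varepsilon^{-2}n\log n)$ terms
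\cite{Tal}.

Section~\ref{s:lifts} collects rules for lifts, and Section~\ref{s:remove}
recalls a classical recursion for $f_n$. The main construction is in
Section~\ref{s:bounded}. It is exact whenever the greatest cut and the greatest
fill have ratio between $1/T$ and $T$, and its size is polynomial in $n$ and
$\log T$. Sections~\ref{s:tame} and \ref{s:tail} remove this restriction.
Consequences are drawn in Section~\ref{s:cons}.

\subsection{Notation}

We write $\tau_\pm=\max\{\pm\tau,0\}$, and $\|\cdot\|$ for the Euclidean norm.
The divided difference of a function $H(\tau)$ at the coordinates of $x$ is
$[x]H$; see \cite{deBoor} for its properties. The symbol $\poly$ denotes a
polynomial bound with absolute constants. A lift is \emph{small} if its size is
$\poly(n)$.

\section{Rules for lifts}\label{s:lifts}

The following facts are standard (see \cite{BTN}) and will be used without
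comment. Sizes are unchanged by affine images and preimages. They add under
intersections, sums of functions, and substitution of convex functions into
arguments in which a convex function is nondecreasing. Convex quadratics in $N$
variables, and the constraint $w^N\leq w_1\cdots w_N$ on nonnegative variables,
have lifts of size $O(N)$.

The nonnegative quadratics on $\RR$ form a cone with a lift of size $1$. By the
Markov--Luk\'acs theorem, the polynomials of degree at most three that are
nonnegative on $[a,b]$ are the sums $(u-a)q_1(u)+(b-u)q_2(u)$ with $q_1,q_2$ in
this cone.

\begin{lemma}[closed hulls]\label{l:hull}
If $N$ nonempty sets have lifts of total size $r$, then the closed convex hull
and the closed conical hull of their union have lifts of size $r+O(N)$.
\end{lemma}
\begin{proof}
Consider a cone $K=\pi(L\cap\mathcal P)$, where $\pi$ and $L$ are linear and
$\mathcal P$ is the product of a vector space and $r$ semidefinite cones of order
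two. Replace $\mathcal P$ by its smallest face containing $L\cap\mathcal P$. Then
$L$ meets the relative interior of $\mathcal P$, so
$K^*=\{y\mid\pi^*y\in L^\perp+\mathcal P^*\}$ has a lift of size $r$. Hence so
does $\overline K=K^{**}$. Now homogenize each of the $N$ lifts, add the
resulting cones, and take the closure. A slice of this cone is the closed convex
hull, and the closure of a projection is the closed conical hull.
\end{proof}

\section{Removing one coordinate}\label{s:remove}

\subsection{The recursion}

Let $E_1,E_2,\ldots$ be independent standard exponential random variables. For a
vector $x$ of any length $N$, set
\[
S_x=\sum_i x_iE_i\quad\text{and}\quad\varphi(x)=\EE\,(S_x)_+ .
\]
We have $S_x=\Gamma\scal{x}{\lambda}$, where $\lambda$ is uniform on $\Sigma_N$
and $\Gamma$ is an independent gamma variable of shape $N$. Therefore
\begin{equation}\label{e:dd}
f_N(x)=2\varphi(x)-\sum_ix_i
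\quad\text{and}\quad
\frac{\EE\,(S_x)_+^{l}}{l!}=[x]\,\tau_+^{N-1+l}\quad(l=1,2,\ldots),
\end{equation}
the latter by the Hermite--Genocchi formula.

Suppose that no coordinate of $x$ is zero. For a nonempty set $s$ of indices,
put $S_s=\sum_{i\in s}x_iE_i$ and
\[
V_s(g)=\EE\,(S_s-g)_+,\qquad U_s(g)=-V_s'(g)=\PP(S_s>g),\qquad\rho_s(g)=-U_s'(g).
\]
The density $\rho_s$ is log-concave and smooth away from $0$. It is positive and
continuous on $\RR$ if both signs occur in $s$. If
$t=s\smallsetminus\{k\}\neq\varnothing$, then integration by parts in $E_k$,
followed by differentiation in $g$, gives
\begin{equation}\label{e:remove}
\boxed{\quad V_t=V_s-x_kU_s,\qquad U_t=U_s-x_k\rho_s,\qquad
\rho_t=\rho_s+x_k\rho_s' .\quad}
\end{equation}
At $g=0$, the last identity is read with limits from the right. Combining
\eqref{e:remove} for one positive and one negative coordinate gives the
recursion of Varsi \cite{Varsi}, known also from the gladiator game of
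\cite{KLN}.

\subsection{Estimates}

For $n\geq2$ and $T\geq1$, set
\[
R=\big[(2T)^{-n},\,1-2^{-n}\big]\quad\text{and}\quad\Lambda=4n\log(4T).
\]

\begin{lemma}[regularity]\label{l:reg}
Suppose that $|s|\leq n$, $\max_{i\in s}x_i=1$ and $\min_{i\in s}x_i=-c$, where
$1\leq c\leq T$. Then, omitting the index $s$, the following hold.
\begin{enumerate}
\item $-1\leq\rho'/\rho\leq1/c$.
\item $\min\{U(g),1-U(g)\}\leq4(n+|g|)\rho(g)$ for every $g$.
\item $U(0)\in R$ and $(2T)^{-n}/(4n)\leq\rho(0)\leq1$.
\item If $U(g)\in R$, then $|\tau\rho'(\tau)|\leq\Lambda\rho(\tau)$ for every
$\tau$ between $0$ and $2g$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): Use $\rho_t\geq0$ in \eqref{e:remove}, with $x_k=1$ and with $x_k=-c$.

(ii): Remove the positive coordinates one at a time. Each removal decreases $U$,
so \eqref{e:remove} yields $V(g)\leq(n+g_-)U(g)$. The function
$I=\rho\circ U^{-1}$ is positive and concave on $(0,1)$, because
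$I'\circ U=-\rho'/\rho$ is nondecreasing (cf.\ \cite{Bobkov}). Hence $I(u)/(1-u)$
is nondecreasing. If $u=U(g)\leq1/2$, then $I\leq2I(u)$ on $(0,u]$, and so
\[
(n+g_-)u\geq V(g)=\int_0^u\frac{w\,dw}{I(w)}\geq\frac{u^2}{4I(u)} .
\]
If $u>1/2$, then $g$ lies below the median, and the previous case gives
$(1-u)/I(u)\leq\tfrac12/I(\tfrac12)\leq4(n+g_-)$.

(iii): Discarding all positive coordinates but the largest gives
$U(0)\geq\prod_{x_i<0}(1-x_i)^{-1}$. Likewise,
$1-U(0)\geq\prod_{x_i>0}(1+x_i/c)^{-1}$. The lower bound on $\rho(0)$ follows
from (ii). The upper bound holds because $\rho$ is a convolution with the
standard exponential density.

(iv): If $g>0$, then Markov's inequality gives $U(g)\leq2^ne^{-g/2}$. So
$2g\leq\Lambda$, and (i) applies. If $g<0$, then $1-U(g)\leq2^ne^{g/(2c)}$. So
$2|g|\leq\Lambda c$, and (i) gives $\tau\rho'(\tau)\geq-\Lambda\rho(\tau)$.
Finally, writing $S_s=\Gamma B$ as above, we see that
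\[
\frac{\rho(\tau)}{|\tau|^{|s|-1}}
=\frac{\EE\big[\,|B|^{-|s|}e^{-\tau/B};\ \tau B>0\big]}{(|s|-1)!}
\]
decreases as $\tau$ moves away from $0$. Thus $\tau\rho'(\tau)\leq n\rho(\tau)$.
\end{proof}

\section{Cut and fill of bounded ratio}\label{s:bounded}

Let $p,q\geq1$ with $p+q=n$. In this section we construct a lift of $\varphi$ on
the box
\[
X_T=\big\{(a_1,\ldots,a_p,-c_1,\ldots,-c_q)\ \big|\
0\leq a_i\leq a_p=1,\ \ 0\leq c_j\leq T,\ \ c_q\geq1\big\}.
\]

\subsection{Certificates}

The \emph{state} $s=(i,j)$ is the index set of the coordinates
$a_i,\ldots,a_p,-c_j,\ldots,-c_q$. It is \emph{inner} if $i\leq p$ and $j\leq q$.
Its \emph{children} are then $(i+1,j)$ and $(i,j+1)$. A child that is not inner
is \emph{terminal}. When $t$ is a child of $s$, the removed coordinate is always
denoted by $x_k$. Lemma~\ref{l:reg} applies to every inner state. Set
\[
\delta=\frac1{400n^2\Lambda^2}\quad\text{and}\quad\eta=\frac{\delta^5}{64n}.
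\]
Divide $R$ into $\poly(n,\Lambda)$ closed intervals, on each of which
$\log(u/(1-u))$ varies by at most $\eta$. These are the \emph{cells} of each inner
state. Every cell $[u^-,u^+]$ satisfies
\begin{equation}\label{e:cell}
u^+-u^-\leq2\eta\min\{u^-,1-u^-\}.
\end{equation}

For each inner state $s$ and each cell, we introduce two unknown polynomials
$\ell_s(u)$ and $\sigma_s(u)$ of degree at most two. The cell is omitted from the
notation, and no continuity between cells is required. A terminal state
$t=(i,q+1)$ has the single cell $\{1\}$ and $\ell_t=a_i+\cdots+a_p$. A terminal
state $t=(p+1,j)$ has the single cell $\{0\}$ and $\ell_t=0$. For a child $t$ of
$s$, and cells $I$ of $s$ and $I'$ of $t$, define
\begin{equation}\label{e:P}
\boxed{\quad P(u,v)=\ell_s(u)+\sigma_s(u)(v-u)-x_ku-\ell_t(v).\quad}
\end{equation}
This polynomial depends \emph{linearly} on $x$ and on the unknowns. We use it as
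one uses a Bellman inequality in the linear programming form of a dynamic
program \cite{Manne}.

Let $G$ be a set of $\poly(n,\Lambda)$ consecutive integer powers of $1+\delta$
whose convex hull contains $[1/M,M]$, where $M=8n(2T)^n$. Let $\mathcal K(I,I')$
be the cone of all sums of
\begin{itemize}
\item polynomials of bidegree at most $(3,1)$, or at most $(1,3)$, that are
nonnegative on $I\times I'$;
\item polynomials $h(v-\gamma u)$, where $\gamma\in G$ and $h$ is a nonnegative
quadratic on $\RR$.
\end{itemize}
A polynomial that is affine in one variable needs to be tested only at the
endpoints for that variable. Hence $\mathcal K(I,I')$ has a lift of size
$|G|+O(1)$.

\begin{definition}[certificate]
A \emph{certificate} for $(x,w)\in X_T\times\RR$ is a choice of the unknowns such
that every polynomial \eqref{e:P} lies in its cone $\mathcal K(I,I')$, and
$\ell_{(1,1)}\leq w$ on every cell.
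\end{definition}

From now on we fix $x\in X_T$ without zero coordinates. The symbols $V_s$, $U_s$,
$\rho_s$ and $\rho_s'$, written without an argument, denote values at $0$ (from
the right).

\begin{lemma}[certificates give upper bounds]\label{l:sound}
If $(x,w)$ has a certificate, then $\varphi(x)\leq w$.
\end{lemma}
\begin{proof}
For each state $s$, select a cell containing $U_s$, using Lemma~\ref{l:reg}(iii).
We show by induction that $V_s\leq\ell_s(U_s)$. For terminal states, equality
holds. If $s$ is inner, then $U_t-U_s=-x_k\rho_s$ has opposite signs for the two
children. So $\sigma_s(U_s)(U_t-U_s)\leq0$ for one of them. For this child,
$P(U_s,U_t)\geq0$ gives
\[
V_s=V_t+x_kU_s\leq\ell_t(U_t)+x_kU_s\leq\ell_s(U_s).
\]
It remains to note that $V_{(1,1)}=\varphi(x)$.
\end{proof}

\subsection{Construction of an exact certificate}

If arbitrary functions were allowed, then
$\ell_s(u)=\inf_\tau(V_s(\tau)+\tau u)$ and $\sigma_s=U_s^{-1}$ would give
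$P\geq0$. We raise $\ell_s$ slightly, except at the one point $U_s$. This makes
room for the discretization and does not change the maximum. Set
$\varepsilon_s=4|s|\delta$, so that
\begin{equation}\label{e:eps}
\varepsilon_s\Lambda^2\leq1/200\quad\text{and}\quad
\varepsilon_s^2\Lambda^2\leq\delta/25 .
\end{equation}
Fix an inner state $s$ and a cell $I=[u^-,u^+]$. Write
$\varepsilon=\varepsilon_s-4\delta$ for the value of $\varepsilon_t$ at both
children, and define $g$ by $U_s(g)=u^-$. We call $I$ \emph{far} if
$|g|\geq\delta^2$, and \emph{near} otherwise.

\medskip\noindent\emph{Far cells.}
Let $\tau$ range over $|\tau-g|\leq|g|/(4\Lambda)$. By Lemma~\ref{l:reg}(iv),
$\rho_s(\tau)$ is within a factor $2$ of $\rho_s(g)$. At the two endpoints we
therefore have
\[
|U_s(\tau)-u^-|\geq\frac{|g|\rho_s(g)}{8\Lambda}
>3\varepsilon\Lambda|g|\rho_s(g)\geq\varepsilon\tau^2|\rho_s'(\tau)| .
\]
By the intermediate value theorem, some $\tau_0$ in this range satisfies
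\begin{equation}\label{e:tau0}
U_s(\tau_0)-\varepsilon\tau_0^2\rho_s'(\tau_0)=u^- .
\end{equation}
On $I$ we define
\begin{equation}\label{e:far}
\sigma_s(u)=\tau_0,\qquad
\ell_s(u)=V_s(\tau_0)+\tau_0u+(\varepsilon_s-2\delta)\tau_0^2\rho_s(\tau_0).
\end{equation}
Since $n+|g|\leq2n\delta^{-4}\min\{|g|,g^2\}$, Lemma~\ref{l:reg}(ii) and
\eqref{e:cell} yield
\begin{equation}\label{e:width}
u^+-u^-\leq\tfrac14\delta\min\{|g|,g^2\}\rho_s(g)
\leq\delta\min\{|\tau_0|,\tau_0^2\}\rho_s(\tau_0).
\end{equation}

\medskip\noindent\emph{Near cells.}
Here we use the variable $\alpha=(U_s-u)/\rho_s$. By Lemma~\ref{l:reg}(i),(ii) and
\eqref{e:cell}, we have $|\alpha|\leq2\delta^2$ on $I$. Define
\begin{equation}\label{e:near}
\sigma_s(u)=\alpha+\zeta\alpha^2,\qquad
\ell_s(u)=V_s-\big(\tfrac12-\varepsilon_s+\delta\big)\rho_s\alpha^2,
\end{equation}
where $\zeta=-(\tfrac12+\varepsilon+\delta)\rho_s'/\rho_s\in[-1,1]$.

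\begin{lemma}[perturbed Fenchel--Young inequality]\label{l:FY}
For every state $s$, every $u$ in a cell of $s$, and every $\tau\in\RR$,
\[
\ell_s(u)\leq V_s(\tau)+\tau u+\varepsilon_s\tau^2\rho_s(\tau).
\]
\end{lemma}
\begin{proof}
For terminal states, use $V_s(\tau)\geq\max\{0,\EE S_s-\tau\}$. Let $s$ be inner,
and write
\[
b(\tau_0,\tau)=V_s(\tau)-V_s(\tau_0)+U_s(\tau_0)(\tau-\tau_0)
=\int_{\tau_0}^\tau(\tau-w)\rho_s(w)\,dw .
\]
If $\rho_s(\cdot)\geq\rho_s(\tau_0)/2$ within distance $d$ of $\tau_0$, then
\begin{equation}\label{e:b}
b(\tau_0,\tau)\geq\tfrac14\rho_s(\tau_0)\,|\tau-\tau_0|\min\{|\tau-\tau_0|,d\}.
\end{equation}

\emph{Case 1: the cell is far.} Put $\tau=(1+h)\tau_0$. By \eqref{e:tau0},
\eqref{e:width} and Lemma~\ref{l:reg}(iv),
\[
|u-U_s(\tau_0)|\leq\varepsilon_s\Lambda|\tau_0|\rho_s(\tau_0)
\quad\text{and}\quad
\tau^2\rho_s(\tau)\geq(1-4\Lambda|h|)\,\tau_0^2\rho_s(\tau_0);
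\]
the second inequality is trivial when $|h|>1/(4\Lambda)$. Apply \eqref{e:b} with
$d=|\tau_0|/(4\Lambda)$. The right side of the claim minus the left side, divided
by $\tau_0^2\rho_s(\tau_0)$, is then at least
\[
\tfrac14|h|\min\big\{|h|,\tfrac1{4\Lambda}\big\}-5\varepsilon_s\Lambda|h|+2\delta
\geq2\delta-25\varepsilon_s^2\Lambda^2>0,
\]
where we used \eqref{e:eps}.

\emph{Case 2: the cell is near.} The claim reads
\[
b(0,\tau)-\rho_s\alpha\tau+\varepsilon_s\tau^2\rho_s(\tau)
\geq-\big(\tfrac12-\varepsilon_s+\delta\big)\rho_s\alpha^2 .
\]
If $|\tau|>8\delta^2$, then the left side is nonnegative, by \eqref{e:b} with
$d=8\delta^2$. Otherwise, put $e=\varepsilon_s-8\delta^2$. By
Lemma~\ref{l:reg}(i), the left side is at least
\[
\rho_s\big((\tfrac12+e)\tau^2-\alpha\tau\big)\geq-\frac{\rho_s\alpha^2}{2+4e}
\geq-\big(\tfrac12-e+2e^2\big)\rho_s\alpha^2 ,
\]
and $8\delta^2+2e^2\leq\delta$ by \eqref{e:eps}.
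\end{proof}

\begin{lemma}[no loss]\label{l:complete}
The polynomials \eqref{e:far} and \eqref{e:near} form a certificate for
$(x,\varphi(x))$.
\end{lemma}
\begin{proof}
Lemma~\ref{l:FY} with $\tau=0$ gives $\ell_{(1,1)}\leq\varphi(x)$. Now consider
\eqref{e:P} on $I\times I'$.

\emph{Case 1: $I$ is far.} Apply Lemma~\ref{l:FY} to $t$ with $\tau=\tau_0$. By
\eqref{e:remove} and \eqref{e:tau0},
\[
P(u,v)\geq x_k(u^--u)+2\delta\tau_0^2\rho_s(\tau_0).
\]
This is nonnegative by \eqref{e:width}, because $x_k\leq1$. Since $P$ is affine in
$u$, it lies in $\mathcal K(I,I')$.

In the remaining cases $I$ is near. Substituting \eqref{e:near} and
\eqref{e:remove} into \eqref{e:P}, and writing $\sigma=\sigma_s(u)$, we obtain
\begin{equation}\label{e:Pnear}
P(u,v)=\alpha^2\Big(\big(\tfrac12+\varepsilon+\delta\big)\rho_t
+(2\delta+\zeta\alpha)\rho_s\Big)+\Big(V_t+\sigma(v-U_t)-\ell_t(v)\Big).
\end{equation}
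Note that $2\delta+\zeta\alpha>0$.

\emph{Case 2: $t$ is terminal or $I'$ is far.} If $t$ is terminal, the last
bracket in \eqref{e:Pnear} vanishes on $I'$. Otherwise, Lemma~\ref{l:FY} with
$\tau=\sigma$ and Lemma~\ref{l:reg}(i) bound it from below by
\[
-\big(\tfrac12+\varepsilon\big)\exp(|\sigma|)\,\sigma^2\rho_t
\geq-\big(\tfrac12+\varepsilon+\delta\big)\alpha^2\rho_t .
\]
So $P\geq0$. Since $P$ has bidegree at most $(3,1)$, it lies in $\mathcal K(I,I')$.

\emph{Case 3: $t$ is inner and $I'$ is near.} Put $\beta=(U_t-v)/\rho_t$ and
$\kappa=\frac12-\varepsilon+\delta$. Completing the square in \eqref{e:Pnear}
gives
\[
P=\kappa\rho_t\Big(\beta-\frac{\alpha}{2\kappa}\Big)^2+\alpha^2A,\qquad
A=\Big(\frac12+\varepsilon+\delta-\frac1{4\kappa}-\zeta\beta\Big)\rho_t
+(2\delta+\zeta\alpha)\rho_s .
\]
The function $A$ is affine in $(u,v)$. By \eqref{e:eps}, we have
$1/(4\kappa)\leq\frac12+\varepsilon-\frac\delta2$, so $A\geq\delta\rho_t$ on
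$I\times I'$. The first term of $P$ equals $Q_\gamma$, where
\[
Q_\gamma=\frac{\kappa}{\rho_t}\big(v-U_t-\gamma(u-U_s)\big)^2
\quad\text{and}\quad\gamma=\frac{\rho_t}{2\kappa\rho_s}.
\]
By Lemma~\ref{l:reg}(iii), $\gamma=\mu\gamma_1+(1-\mu)\gamma_2$ for some
$\mu\in[0,1]$ and consecutive $\gamma_1,\gamma_2\in G$. Then
$Q_\gamma=\mu Q_{\gamma_1}+(1-\mu)Q_{\gamma_2}-A_0\alpha^2$, where
\[
A_0=\frac{\kappa}{\rho_t}\mu(1-\mu)(\gamma_2-\gamma_1)^2\rho_s^2\leq\delta^2\rho_t .
\]
Thus $P=\mu Q_{\gamma_1}+(1-\mu)Q_{\gamma_2}+\alpha^2(A-A_0)$ lies in
$\mathcal K(I,I')$.
\end{proof}

\begin{theorem}[bounded ratio]\label{t:bounded}
The restriction of $\varphi$ to $X_T$ has a lift of size $\poly(n,\log 2T)$.
\end{theorem}
\begin{proof}
There are $O(n^2)$ states, so the set of pairs $(x,w)$ that have a certificate
has a lift of this size. By Lemmas~\ref{l:sound} and \ref{l:complete}, this convex
set agrees with the epigraph of $\varphi$ over the relative interior of $X_T$.
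Its closure is therefore the epigraph, and Lemma~\ref{l:hull} applies.
\end{proof}

\section{Functions that a quadratic can absorb}\label{s:tame}

The size in Theorem~\ref{t:bounded} grows with $T$. Beyond a threshold
$T=2^{\poly(n)}$ we shall treat $\varphi$ as a perturbation of its limit, and this
section provides the tool for doing so exactly. It is a quantitative form of the
calculus of differences in \cite{Sch21,Sch25}, combined with the factorization
principle of \cite{GPT}.

Let $\Omega$ be an open box in a cube $[-1,1]^{\poly(n)}$. For a $C^1$ function $h$
and $x,y\in\Omega$, write
\[
\Delta h=h(x)-h(y)\quad\text{and}\quad Dh=\Delta h-\scal{\nabla h(y)}{x-y}.
\]
In this section, \emph{bounded} means bounded by $2^{\poly(n)}$.

\begin{definition}[tame function]
Consider a list of $\poly(n)$ bounded $C^1$ functions that begins with the
coordinates. Some members, including the coordinates, are marked. Suppose that
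every later member $h$ satisfies an identity
\begin{equation}\label{e:first}
\Delta h=\sum a(x)b(y)\,\Delta h_1,
\end{equation}
and, if it is marked, also an identity
\begin{equation}\label{e:second}
Dh=\sum b(y)\,Dh_0+\sum a(x)b(y)\,\Delta h_1\Delta h_2 .
\end{equation}
Here each sum has $O(1)$ terms, the coefficients $a,b$ are bounded functions,
$h_0,h_1,h_2$ are earlier members, and $h_0$ is marked. The marked members of such
a list are called \emph{tame}.
\end{definition}

A list can be extended by a sum, a product or a reciprocal of marked members,
provided that the result is bounded. Indeed,
\begin{align*}
\Delta(hk)&=h(x)\Delta k+k(y)\Delta h,&
D(hk)&=h(y)Dk+k(y)Dh+\Delta h\,\Delta k,\\
\Delta\frac1h&=-\frac{\Delta h}{h(x)h(y)},&
D\frac1h&=-\frac{Dh}{h(y)^2}+\frac{(\Delta h)^2}{h(x)h(y)^2}.
\end{align*}

\begin{lemma}[absorption]\label{l:absorb}
If $h$ is tame, then there is $K=2^{\poly(n)}$ such that $h$ is $K$-Lipschitz and
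$h+K\|\cdot\|^2$ has a small lift on $\overline\Omega$.
\end{lemma}
\begin{proof}
Call $a(x)b(y)(\Delta k)^2$ a \emph{square term} if $a,b\geq0$, the function $k$
being arbitrary. For $|a|,|b|\leq1$ we have
\begin{align*}
2(1\pm ab)&=(1+a)(1\pm b)+(1-a)(1\mp b),\\
2(\Delta h_1)^2+2(\Delta h_2)^2-4ab\,\Delta h_1\Delta h_2
&=(1+ab)\big(\Delta(h_1-h_2)\big)^2+(1-ab)\big(\Delta(h_1+h_2)\big)^2 ,
\end{align*}
so the second line is a sum of four square terms.

Let the list have length $N$, and let $Q_l$ be the sum of $(\Delta k)^2$ over its
first $l$ members $k$. Squaring \eqref{e:first} shows, for a bounded constant
$K_1$ and every $l$ past the coordinates, that $K_1Q_{l-1}-Q_l$ is a sum of $O(N)$
square terms. The coefficients of $Dh_0$ in \eqref{e:second} depend on $y$ only.
Substituting repeatedly and collecting terms therefore expresses $Dh$ by $O(N)$
terms $a(x)b(y)\Delta h_1\Delta h_2$ with bounded coefficients. After enlarging
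$K_1$, also $Dh+K_1Q_N$ is a sum of $O(N)$ square terms. Add these relations with
weights that are powers of $K_1$. For $K=K_1^{N+1}$ we obtain the Lipschitz bound,
and we find that $F=h+K\|\cdot\|^2$ has $DF$ equal to a sum of $O(N^2)$ square
terms.

A square term is $\tr A(x)B(y)$, where $A(x)$ is $a(x)$ times the outer square of
$(k(x),1)$ and $B(y)$ is $b(y)$ times the outer square of $(1,-k(y))$. So
$DF=\sum_l\tr A_l(x)B_l(y)$. On the affine hull of the points
$(x,F(x),(A_l(x))_l)$, we then have
\[
w-F(y)-\scal{\nabla F(y)}{x-y}=\sum_l\tr A_lB_l(y)\qquad(y\in\Omega)
\]
at every point $(x,w,(A_l)_l)$. If all $A_l\succeq0$ and $x\in\Omega$, the choice
$y=x$ gives $w\geq F(x)$. Equality is attained at $A_l=A_l(x)$. Lemma~\ref{l:hull}
takes care of the boundary.
\end{proof}

\begin{lemma}[divided differences are tame]\label{l:tame}
Let $\nu_1,\ldots,\nu_N$ be affine functions on $\Omega$, each with values in
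$(0,1]$ or in $[-1,0)$. Let $\omega_1,\ldots,\omega_q$ be tame with values in
$[-\frac12,1]$, and let $d\geq0$ be an integer, where $N,q,d\leq\poly(n)$. Set
$H(\tau)=\tau^d/\prod_j(1+\omega_j\tau)$ for $\tau>0$ and $H(\tau)=0$ for $\tau<0$.
Then $[\nu](\tau^{N+1}H)$ is tame.
\end{lemma}
\begin{proof}
Form states from the positive and negative nodes as in Section~\ref{s:bounded}.
In this proof, let $V_s$, $U_s$ and $\rho_s$ be the divided differences of
$\tau^{|s|+1}H$, $\tau^{|s|}H$ and $\tau^{|s|-1}H$ at the nodes in $s$.

If all these nodes are negative, the three functions vanish. If all are positive,
Opitz's formula \cite{deBoor} expresses them as corner entries of matrices
$Z^l\prod_j(I+\omega_jZ)^{-1}$ with $l\geq0$. Here $Z$ is bidiagonal, with the nodes
on the diagonal and ones above it. This takes $\poly(n)$ operations with bounded
results, and the only divisors are $1+\omega_j\nu_i\geq\frac12$. So the three
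functions are tame.

Let $s$ be inner. The rule $[\nu_s]((\tau-\nu_k)F)=[\nu_t]F$ gives
$V_s=V_t+\nu_kU_s$ and $U_s=U_t+\nu_k\rho_s$. It also shows that
$(\rho_s-\rho_t)/\nu_k$ is the same for both children. Let $p_t(y)$ be the convex
weights on the children with $\sum_tp_t(y)\nu_k(y)=0$. Then each of $V_s,U_s,\rho_s$
is the weighted average of its values at the children, and hence is bounded.
Moreover,
\begin{align*}
\Delta U_s&=\sum_tp_t(y)\big(\Delta U_t+\rho_s(x)\Delta\nu_k\big),\\
\Delta V_s&=\Delta V_t+\nu_k(x)\Delta U_s+U_s(y)\Delta\nu_k,\\
DV_s&=\sum_tp_t(y)\big(DV_t+\Delta\nu_k\,\Delta U_s\big);
\end{align*}
in the last line the terms $\nu_k(y)DU_s$ have cancelled. So we may append $U_s$ as
an unmarked member and $V_s$ as a marked member. There are $O(N^2)$ states.
\end{proof}

\section{Cut and fill of arbitrary ratio}\label{s:tail}

\subsection{Comparison with the limit}

Let $\theta\in(0,\frac12]$ be a parameter and set $T=\theta^{-n-3}$. We consider
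vectors $x=(1,z,-c)$ with $z\in\RR^m$ and $c\in\RR^q$. Fix a set
$J\subseteq\{1,\ldots,q\}$ of cardinality $k\geq1$, and let $Y$ be $[T,2T]$ or
$[T,\infty)$. An \emph{$(m,Y)$-box} is a set of such vectors in which
\begin{itemize}
\item each $z_i$ ranges over $[0,1]$ or over $[-1,0]$;
\item $c_j$ ranges over $Y$ if $j\in J$, and over $[1,T]$ if $j\notin J$.
\end{itemize}
Let $y$ be the vector $x$ without the coordinates $-c_j$, $j\in J$. We compare
$\varphi$ with its leading term as these $c_j$ tend to infinity, namely
\begin{equation}\label{e:phi0}
\varphi_0(x)=\frac{\psi(y)}{\prod_{j\in J}c_j},\quad\text{where}\quad
\psi(y)=\frac{\EE\,(S_y)_+^{k+1}}{(k+1)!}.
\end{equation}

\begin{lemma}[exchange]\label{l:exchange}
One can choose $\theta=2^{-\poly(n)}$ so that the following holds whenever
$m+q\leq n$. If one of $\varphi$ and $\varphi_0$ has a small lift on every
$(m+1,Y)$-box, then the other has a small lift on every $(m,Y)$-box.
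\end{lemma}
\begin{proof}
Call the first function $F$ and the other $\widetilde F$.

\emph{Step 1: splitting off a main term.}
The identity
\[
\frac1{1-w}=\frac{\theta}{1-\theta w}+\frac{1-\theta}{(1-w)(1-\theta w)}
\]
between moment generating functions says that $E_1$ is distributed as $\theta E_1$
with probability $\theta$, and as $E_1+\theta E_2$ otherwise. Apply this to
$z_1,\ldots,z_m$ in turn. We get
\[
\widetilde F(x)=F_*(x)+(1-\theta)\sum_{i=1}^m\theta^{i-1}
F(1,\theta z_1,\ldots,\theta z_i,z_i,\ldots,z_m,-c),
\]
where $F_*(x)=\theta^mF(1,\theta z,-c)+\widetilde F(x)-F(x)$. The terms of the sum
have small lifts by assumption. It remains to treat $F_*$.

\emph{Step 2: expansion of $F_*$.}
Put $T_j=T$ for $j\in J$ and $T_j=1$ otherwise, so that $c_j\geq T_j$. We use the
variables $z$ and
\[
\xi_j=\frac{T_j}{1+c_j+T_j}\in\Big(0,\frac{T_j}{1+2T_j}\Big].
\]
For $\omega_j=1/c_j$ we have $T_j\omega_j=\xi_j/(1-(1+1/T_j)\xi_j)$. This is tame,
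because the denominator is at least $\frac13$. Below, $O(\theta^3)$ denotes
$\theta^3$ times a tame function of $(z,\xi)$ whose bounds do not depend on
$\theta$.

By \eqref{e:dd}, $\varphi(x)=\Psi(z,\omega)\prod_j\omega_j$ and
$\varphi_0(x)=\Psi(z,\omega^0)\prod_j\omega_j$, where
\[
\Psi(z,\omega)=[1,z]\,\frac{\tau_+^{1+m+q}}{\prod_j(1+\omega_j\tau_+)}
\]
and $\omega^0$ is $\omega$ with its entries in $J$ replaced by $0$. Change these
entries one at a time, using $(1+\omega_j\tau)^{-1}-1=-\omega_j\tau/(1+\omega_j\tau)$.
By Lemma~\ref{l:tame}, $\Psi(z,\omega)-\Psi(z,\omega^0)$ is $1/T$ times a tame
function, and so is $\theta^mO(\theta^3)$. The same holds with $\theta z$ in place
of $z$. Next, separating the node $1$ and rescaling the others gives
\[
\Psi(\theta z,\omega)=\frac1{\prod_j(1+\omega_j)\prod_i(1-\theta z_i)}
-\theta^{q+2}\,[z]\,\frac{\tau_+^{1+m+q}}{(1-\theta\tau_+)\prod_j(1+\theta\omega_j\tau_+)} .
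\]
The last term is absent if $m=0$. Otherwise it is $O(\theta^3)$, by
Lemma~\ref{l:tame} and $q\geq1$. For either choice of $F$, we conclude that
\[
F_*(x)=\frac{\theta^m}{\prod_j(1+c_j)}\Big(\prod_i\frac1{1-\theta z_i}+O(\theta^3)\Big).
\]

\emph{Step 3: $F_*$ is the reciprocal of a product of concave functions.}
Define $h$ by
\begin{equation}\label{e:prod}
F_*(x)=\frac{\theta^m}{h\cdot\big(1-\frac{\theta}{2n}\sum_iz_i\big)^{2n}
\prod_j(1+c_j+\theta^2T_j)} .
\end{equation}
Note that $T_j/(1+c_j)=\xi_j/(1-\xi_j)$. Multiply out the formula for $1/h$ one
factor at a time, collecting the terms of order at least three in $\theta$. The
terms of first order cancel, and we obtain
\[
\frac1h=1+\theta^2Q+O(\theta^3),\quad\text{where}\quad
Q=\frac{\|z\|^2}2-\frac{(\sum_iz_i)^2}{4n}+\sum_j\frac{\xi_j}{1-\xi_j}.
\]
For $\theta\leq2^{-\poly(n)}$, the right side of the first equation is at least
$\frac12$. Then $h>0$ and $h=1-\theta^2(Q+\theta e)$, where $e$ is tame. Let $K$ be
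the constant of Lemma~\ref{l:absorb} for $e$. It does not depend on $\theta$, so we
may fix $\theta=2^{-\poly(n)}$ with $\theta K\leq\frac14$. Now
\begin{align*}
Q+\theta e={}&\theta\Big(e+K\|z\|^2+K\sum_j(\xi_j+\xi_j^2)\Big)
+\Big(\big(\tfrac12-\theta K\big)\|z\|^2-\frac{(\sum_iz_i)^2}{4n}\Big)\\
&+\sum_j\Big((1-\theta K)(\xi_j+\xi_j^2)+\frac{\xi_j^3}{1-\xi_j}\Big).
\end{align*}
Each bracket has a small lift and is nondecreasing in every $\xi_j$. For the
first, this is Lemma~\ref{l:absorb}. The second is a convex quadratic, since
$m\leq n$. The last ones require only squares and geometric means. Moreover,
$\xi_j$ is a convex function of $c_j$ with a lift of size $O(1)$. Hence $-h$ has a
small lift as a function of $(z,c)$. By \eqref{e:prod}, one more geometric mean
constraint gives a small lift of $F_*$.
\end{proof}

\begin{lemma}[extension by homogeneity]\label{l:extend}
Let $\theta$ be as in Lemma~\ref{l:exchange} and let $m+q\leq n$. If $\varphi_0$ has
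a small lift on an $(m,[T,2T])$-box, then it has a small lift on the corresponding
$(m,[T,\infty))$-box.
\end{lemma}
\begin{proof}
Let $\mathcal C$ be the polyhedral cone generated by the vectors $y$ of the box; they
all have $y_1=1$. The function $\varphi_0$ is positively homogeneous of degree one.
Take the conical hull of its epigraph over the box, and then set $c_j=2T$ for
$j\in J$. This gives a small lift of $\psi$ on
$\{y\in\mathc C\mid1\leq y_1\leq2\}$. Since $\psi$ is homogeneous of degree $k+1$, each
set
\[
B_l=\{y\in\mathcal C\mid2^l\leq y_1\leq2^{l+1},\ \psi(y)\leq1\}\qquad(l\in\mathbb Z)
\]
has a lift of the same size. If $y\in\mathcal C$ and $y_1=1$, then
$(1+T)^{-n}\leq\psi(y)\leq2^{n+1}$. For the lower bound discard all positive
coordinates but $y_1$, and for the upper bound replace all coordinates by $1$.

Hence the convex set $\{y\in\mathcal C\mid\psi(y)\leq1\}$ is the convex hull of $0$ and
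$O(n\log T)$ of the sets $B_l$. By Lemma~\ref{l:hull}, its gauge $\psi^{1/(k+1)}$ has
a small lift on $\mathcal C$. Finally, $\varphi_0(x)\leq w$ if and only if
$v^{k+1}\leq w\prod_{j\in J}c_j$ for some $v\geq\psi(y)^{1/(k+1)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}

Fix $\theta$ as in Lemma~\ref{l:exchange}, so that $\log T=\poly(n)$. Suppose that
$1+m+q=n$. By Theorem~\ref{t:bounded}, $\varphi$ has a small lift on every
$(m+2,[T,2T])$-box. By Lemmas~\ref{l:exchange} and \ref{l:extend}, $\varphi_0$ has
one on every $(m+1,[T,\infty))$-box. By Lemma~\ref{l:exchange} again, $\varphi$ has
one on every $(m,[T,\infty))$-box.

Consider the vectors with $1=x_1\geq\cdots\geq x_n$ and $x_n\leq-1$. Record how many
of $x_2,\ldots,x_n$ lie in each of $[0,1]$, $[-1,0]$, $[-T,-1]$ and $(-\infty,-T]$.
This covers these vectors by $O(n^3)$ boxes. On each of them
$f_n=2\varphi-\sum_ix_i$ has a small lift, by the previous paragraph if the last
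interval is used, and by Theorem~\ref{t:bounded} if it is not.

The norm $f_n$ is invariant under $x\mapsto-(x_n,\ldots,x_1)$, and it is linear on
$\RR^n_+$ and on $-\RR^n_+$. Take the closed conical hull of the epigraphs over the
boxes, over their reflections, and over these two orthants. By Lemma~\ref{l:hull},
we obtain a cone $\mathcal E$ with a small lift. It is contained in the epigraph of
$f_n$, and it contains $(y,w)$ whenever $y_1\geq\cdots\geq y_n$ and $f_n(y)\leq w$.

Since $f_n$ is convex and permutation invariant, $f_n(x)\leq w$ holds if and only if
$x$ is majorized by some nonincreasing $y$ with $(y,w)\in\mathcal E$. Majorization by
a nonincreasing vector is described by $O(n^2)$ linear constraints with auxiliary
variables \cite{BTN}. This completes the proof.\qed

\section{Consequences}\label{s:cons}

\subsection{Other exponents and linear programs}

We need a normalization of factorizations, whose idea comes from \cite{BDP}.

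\begin{lemma}[bounded factors]\label{l:factor}
Let $K=-K$ be a convex body with a lift of size $r$, and let $K^\circ$ be its polar.
Then
\begin{equation}\label{e:slack}
1-\scal{x}{y}=\sum_{l=1}^{r+1}\tr A_l(x)B_l(y)\qquad(x\in K,\ y\in K^\circ),
\end{equation}
where all $A_l(x),B_l(y)$ are positive semidefinite of order two, with trace at most
$7$. Conversely, \eqref{e:slack} yields a lift of $K$ of size $r+1$, by imposing
$A_l\succeq0$ on the affine hull $\mathcal A$ of the points $(x,(A_l(x))_l)$.
\end{lemma}
\begin{proof}
Apart from the bound on the traces, this is the factorization theorem of \cite{GPT},
extended from extreme points by convex combinations. Each term in \eqref{e:slack}
lies in $[0,2]$. Fix $l$. If all $A_l(x)$, or all $B_l(y)$, are multiples of one
matrix, then the term is a product of two nonnegative functions, which we rescale
and treat as scalar factors.

Otherwise, both families have positive definite averages, and so both are bounded.
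Choose a matrix in the convex hull of the $A_l(x)$ whose determinant is at least half
the supremum over that hull. After a congruence it is the identity. Then
$\tr B_l(y)\leq2$, and $\det((I+A_l(x))/2)\leq2$ gives $\tr A_l(x)\leq7$.
\end{proof}

\begin{corollary}[$L^p$ norms]\label{c:Lp}
For every integer $p\geq1$, the norm
$x\mapsto\big(\int_{\Sigma_n}|\scal{x}{\lambda}|^p\,d\lambda\big)^{1/p}$ has a lift of
size $\poly(n,p)$. For $0<\varepsilon\leq\frac12$, it is approximated within the factor
$1+\varepsilon$ by a linear program with $\poly(n,p)\log(1/\varepsilon)$ inequalities.
\end{corollary}
\begin{proof}
By \eqref{e:dd}, with $p-1$ coordinates equal to $-c$,
\[
\lim_{c\to\infty}c^{p-1}\big(\varphi(x,-c,\ldots,-c)+\varphi(-x,-c,\ldots,-c)\big)
=\frac{\EE|S_x|^p}{p!}.
\]
These functions are convex, so the convergence is locally uniform. Their sublevel sets
$K_c$ at height $1$ thus converge to a multiple $K$ of the unit ball in question. By
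Theorem~\ref{t:main}, the $K_c$ have lifts of a size $r=\poly(n,p)$ that does not
depend on $c$. Approximate each point of $K$ and of $K^\circ$ by points of $K_c$ and
of $K_c^\circ$, and take limits of the bounded factors along one ultrafilter. This
gives \eqref{e:slack} for $K$, and hence a lift.

By \cite{BTNpoly}, the semidefinite cone of order two lies in a projection
$\mathcal P$ of a polyhedral cone with $O(\log(1/\varepsilon'))$ inequalities, such
that $A+\varepsilon'(\tr A)I\succeq0$ on $\mathcal P$. Impose $A_l\in\mathcal P$ and
$\tr A_l\leq7$ on $\mathcal A$. By \eqref{e:slack}, the projection lies between $K$ and
$(1+49(r+1)\varepsilon')K$. Take $\varepsilon'=\varepsilon/(49(r+1))$.
\end{proof}

\subsection{Meshes and risk}

\begin{corollary}[exact conic models]
The following have lifts of the stated sizes.
\begin{enumerate}
\item The $L^p$ norm, for an integer $p\geq1$, of piecewise affine functions on a mesh
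of $N$ simplices in $\RR^d$: size $N\poly(d,p)$. In particular, minimizing exact
earthwork under linear and second-order cone constraints is a second-order cone program.
\item The $L^p$ centroid body, for an integer $p\geq1$, of a $d$-dimensional polytope
that has a triangulation with $N$ simplices: size $N\poly(d,p)$.
\item The conditional value-at-risk of $\scal{x}{\lambda}$ as a function of $x$, where
$\lambda$ has a Dirichlet distribution with positive integer parameters $\alpha_i$ of
sum $N$: size $\poly(N)$, independently of the risk level.
\end{enumerate}
\end{corollary}
\begin{proof}
(i): This norm is a weighted $\ell^p$ norm of $N$ norms from Corollary~\ref{c:Lp}.

(ii): Up to scaling, this body is the polar of the unit ball of the norm in (i),
restricted to linear functions. Duality preserves the size of a lift, as shown in the
proof of Lemma~\ref{l:hull}.

(iii): Let $\tilde x\in\RR^N$ contain $\alpha_i$ copies of $x_i$. For the tail
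probability $\beta$, the formula of Rockafellar and Uryasev \cite{RU} gives the value
$\inf_\tau\big(\tau+\varphi(\tilde x-\tau(1,\ldots,1))/(\beta N)\big)$.
\end{proof}

\begin{remark}[curved elements]
For $p=1$ and $d\geq2$, item (i) fails for elements of every degree greater than one.
On a simplex with at least three vertices, the derivative of
$\tau\mapsto\int|\lambda_1\lambda_2-\tau|\,d\lambda$ is
$2\PP(\lambda_1\lambda_2<\tau)-1$. This probability is of exact order $\tau\log(1/\tau)$
as $\tau\downarrow0$. So the $L^1$ norm on quadratic polynomials is not semialgebraic,
and it has no semidefinite representation of any size.
\end{remark}

\subsection{Conclusion}

The exact earthwork cost of \cite{BKP} admits a second-order cone model on simplicial
meshes of every dimension. The size of the model is linear in the number of simplices
and polynomial in the dimension. The exponent produced by our proof is large, and we
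have bounded the number of cones but not the encoding length of the coefficients. It
remains open to find the best exponent, and a lift for tetrahedra that is small enough
for practical use.

\end{document}
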